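\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem*{condM}{Condition M}
\newtheorem*{condG}{Condition G}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{Learning Sparse Nonlinear and Dependent Latent Factor Structure through Redundant Children}
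\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a nonlinear factor model by thresholding requires every pair of variables with a common parent to be more dependent than every pair without one.
We show that this requirement can be replaced by a lower bound on the number of informative children of each factor, and we determine the worst-case order of that number up to logarithmic factors.
We consider $p$ bounded, conditionally independent variables whose conditional means are unknown Lipschitz functions of boundedly many factors.
The noise is unspecified.
So is the joint law of the factors, apart from a tail bound and a margin $\gamma$ that is positive under mild nondegeneracy conditions.
Given the constants in these assumptions, the number of factors and all parent sets are recovered in polynomial time from $\poly(1/\gamma)\log p$ observations, in two settings.
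In the first, all links are nondecreasing and one unique child per factor suffices, provided each factor is measured by $\poly(1/\gamma)$ disjoint small groups of variables that together involve boundedly many factors.
In the second, each factor has $m\gtrsim\gamma^{-2}$ unique children with slopes bounded away from zero, no larger parent set occurs $m$ times, and the other links need not be monotone.
Conversely, with $m$ children per factor, deciding between one factor and two can require $\exp\{c/(m\gamma^2)\}/4$ observations, and the bivariate marginals can fail to decide it however large $m$ is.
\end{abstract}

\section{Introduction}\label{sec:intro}

Before a latent factor model can be interpreted, one must know how many factors there are and which observed variables each of them affects.
For linear models with correlated factors, these questions can be answered from covariances when every factor has two or three children of its own \citep{Silva2006,Bing2020}.
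Nonlinear extensions usually restrict the way in which the factors are measured.
\citet{Moran2026} require two such children with proportional conditional means.
The exact rank constraints of \citet{Li2026} require conditional scores that are affine in the factors.
\citet{Zheng2025} work at the population level, with three blocks of variables and injectivity assumptions on integral operators.

A second line of work lets the number of children grow.
For a single factor, this gives nonparametric characterizations and asymptotic identifiability \citep{Junker1997,Douglas2001,He2024}.
For several factors, \citet{Chen2020} and \citet{Cui2026} take the link function and the dimension as given, and \citet{Feng2023} estimates the conditional means when the whole latent vector has low dimension.
\citet{Zhang1999} cluster items by conditional covariances under approximate simple structure.
The survey of \citet{Chen2021} lists nonparametric multidimensional models as still to be developed.

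Our starting point is the graph-based method of \citet{Kim2026}, which extends \citet{Kim2023} to nonlinear links.
It allows dependent factors, general noise and a single unique child per factor, and its sample size can be logarithmic in the number of variables.
Its guarantee rests on \emph{thresholdability}: some threshold on a pairwise dependence measure must separate the pairs that share a parent from those that do not.
The authors leave the relaxation of this assumption open.
It can fail in ordinary models.
If two factors with correlation $\phi$ each have children with standardized linear loadings $0.8$ and $0.4$, Pearson correlations can be $0.16$ within a factor and $0.64\phi$ between factors.
Thresholdability then fails for $\phi\ge1/4$, and adding children does not restore it.

We show that additional children do make the structure learnable, by a different method.
The model is
\begin{equation}\label{eq:model}
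X_i=g_i(Z,\varepsilon_i)\in[0,1],\qquad i\in[p],
\end{equation}
where the random vector $Z\in\R^d$ and the errors $\varepsilon_1,\dots,\varepsilon_p$ are mutually independent.
The coordinates of $Z$ may be dependent, and the $X_i$ may be discrete.
The functions $g_i$, all distributions and the dimension $d$ are unknown, and $d$ may be proportional to $p$.
We assume throughout that each conditional mean is a Lipschitz function of boundedly many factors, and that each factor rarely leaves a given interval.

This paper makes three contributions.
\begin{enumerate}
\item We read the structure from a discordance measure on the conditional means. This works if the links are monotone and each factor has a unique child. It also works for general links if informative unique children outnumber the variables with any one larger parent set. The resulting margin $\gamma$ is positive under support and nondegeneracy conditions, with no upper limit below one on the factor correlations.
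\item In both cases we recover the structure in polynomial time from $\poly(1/\gamma)\log p$ observations, given the model constants and sufficiently many measurements of each factor. The required number does not grow with $p$ or $d$. It is of order $\gamma^{-2}$ when the measurements are unique children.
\item We prove that the order $\gamma^{-2}$ is necessary in the worst case for such a sample size, up to a logarithmic factor. We also prove that no method based on bivariate marginals determines $d$ over these classes when $\gamma$ is small.
\end{enumerate}
To our knowledge, this is the first finite-sample guarantee for exact recovery with continuous dependent factors, cross-loadings, unknown links and unspecified noise that needs neither thresholdability nor proportional anchors.

Section~\ref{sec:prelim} states the assumptions.
Section~\ref{sec:ident} obtains the structure from the conditional means, and Section~\ref{sec:stats} estimates those means.
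Section~\ref{sec:alg} gives the algorithm and the main theorem, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:disc} the limitations.
Proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

The \emph{link} of $X_i$ is $f_i(z)\coloneqq\E\,g_i(z,\varepsilon_i)$, and its \emph{signal} is $F_i\coloneqq f_i(Z)$.
Let $\pa(i)\subseteq[d]$ be the set of coordinates on which $f_i$ depends, and let $\pa(S)=\bigcup_{j\in S}\pa(j)$.
We wish to learn $d$ and the support
\[
A_0\coloneqq\{(i,k):k\in\pa(i)\},
\]
up to a relabeling of the factors.
If $\pa(i)=\{k\}$, we call $i$ \emph{pure}, or a \emph{unique child} of $k$.

Unbounded data can first be passed through the logistic function.
For an additive model $h_i(Z)+\varepsilon_i$ with any noise law, the new link is a smooth, strictly increasing function of $h_i$.
Parent sets and monotonicity are therefore preserved.

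Fix a compact interval $I$ of length $|I|>0$, and put $Q=I^d$.

\begin{condition}[Sparsity and Regularity]\label{con:reg}
For all $i$ and $k$, we have $1\le|\pa(i)|\le s$, $\Prob(Z_k\notin I)\le\omega$, and
\[
|f_i(z)-f_i(z')|\le L\max_{l\in\pa(i)}|z_l-z'_l|\qquad(z,z'\in Q).
\]
\end{condition}

Fix $\lambda>0$. A set $M\subseteq[p]$ \emph{measures} factor $k$ if
\[
\max_{j\in M}|f_j(z)-f_j(z')|\ge\lambda|z_k-z'_k|\qquad(z,z'\in Q).
\]

\begin{condition}[Redundancy]\label{con:red}
Each factor is measured by $m$ pairwise disjoint sets of size at most $r$, whose union has at most $r$ parents.
\end{condition}

Sets used for different factors may overlap, and none of them is known.
For $r=1$, the condition says that each factor has $m$ unique children whose links are monotone on $I$, in either direction, with slope at least $\lambda$ in absolute value.
For $r\ge2$ it needs no unique children.
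For instance, take $m$ links $\psi_j(2z_1+z_2)$ and $m$ links $\tilde\psi_j(z_1+2z_2)$, where all $\psi_j,\tilde\psi_j$ have slope at least $\lambda$.
They form $m$ pairs, each of which measures both factors.

We write $K\coloneqq L/\lambda$, which is at least one under these conditions, and $\|Y\|\coloneqq(\E Y^2)^{1/2}$.
The letter $C$ denotes constants that depend only on $s,r,L,\lambda$ and $|I|$.

\section{Structural Identifiability via Signal Discordance}\label{sec:ident}

Suppose for now that the law of the signals is known.
A further assumption is needed to distinguish a factor from a combination of factors.
Either of the following will do.

\begin{condM}[Monotone Links]
Every $f_i$ is nondecreasing in each coordinate on $\R^d$, and every factor has at least one unique child.
\end{condM}

\begin{condG}[General Links]
Condition~\ref{con:red} holds with $r=1$, and each set of two or more factors is the parent set of fewer than $m$ variables.
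\end{condG}

The second half of Condition M is the unique child condition of \citet{Kim2026}.
Condition G allows mixed signs, interactions and nonmonotone cross-loadings.

In this section and in Section~\ref{sec:alg}, $S$ ranges over the nonempty subsets of $[p]$ of size at most $s$.

\begin{definition}[Discordance]\label{def:disc}
Let $(Z,Z')$ range over all couplings of the law of $Z$ with itself, and put $F'_j=f_j(Z')$.
The discordance of $i$ with $S$ is
\begin{align}
D(i\mid S)&\coloneqq\sup\E\Big[\min\big\{F_i-F_i',\ \min_{j\in S}(F_j'-F_j)\big\}\Big]_+ &&\text{under Condition M},\label{eq:DM}\\
D(i\mid S)&\coloneqq\sup\E\Big[K^{-1}|F_i-F_i'|-\max_{j\in S}|F_j-F_j'|\Big]_+ &&\text{under Condition G}.\label{eq:DG}
\end{align}
\end{definition}

The first version measures how badly $F_i$ fails to be a monotone function of $F_S$, and the second how badly it fails to be a $K$-Lipschitz function of $F_S$.
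Both are weighted forms of the matchings of violating pairs used in property testing \citep{Fischer2002}.
They depend only on the law of $(F_i,F_S)$, because a self-coupling of that law lifts to a self-coupling of $Z$.

A \emph{reference child} is any unique child under Condition M.
Under Condition G, it is a unique child that by itself measures its parent.
The pair $(i,S)$ is \emph{covered} if $S$ contains a reference child of every parent of $i$.

\begin{definition}[Margin]
Under Condition M, the pair $(i,S)$ is \emph{separated} if it is not covered and either $i$ is pure or all members of $S$ are pure.
Under Condition G, it is separated if $\pa(i)\nsubseteq\pa(S)$.
The margin $\gamma_0$ is the minimum of $D(i\mid S)$ over separated pairs, with $\min\emptyset=\infty$.
\end{definition}

The thresholdability margin is a difference of dependences and can be negative.
In contrast, $\gamma_0$ is positive unless the model degenerates.

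\begin{lemma}[Positivity of the Margin]\label{lem:pos}
Assume Condition~\ref{con:reg}, and let the support of $Z$ contain a nonempty open box $Q_0\subseteq Q$.
Under Condition M, $\gamma_0>0$ if every link is strictly increasing on $Q_0$ in each of its parents.
Under Condition G, $\gamma_0>0$ if every link, restricted to $Q_0$, depends on each of its parents.
\end{lemma}

\begin{example}\label{ex:gauss}
Assume Conditions~\ref{con:reg} and M.
Let $Z\sim N(0,\Phi)$, where $\Phi$ is a correlation matrix with smallest eigenvalue $\eta^2>0$.
Suppose the links are continuously differentiable on $[-2,2]^d$, with $0<a\le\partial_kf_i\le b$ there for $k\in\pa(i)$.
Then $\gamma_0\ge c\eta$, where $c>0$ depends only on $s,a,b$.
For a common correlation $\phi\ge0$, this reads $\gamma_0\ge c\sqrt{1-\phi}$.
\end{example}

Given a relation $S\to i$, read as ``$S$ explains $i$,'' we build a structure in three steps.
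\begin{enumerate}
\item[(D1)] Under Condition M, call $i$ an \emph{anchor} if every $S$ with $S\to i$ contains some $j$ with $\{j\}\to i$. Under Condition G, call $i$ an anchor if at least $m$ indices $j$, possibly including $i$, satisfy both $\{j\}\to i$ and $\{i\}\to j$.
\item[(D2)] Join two anchors $i,j$ if $\{j\}\to i$ or $\{i\}\to j$. Let $\mathcal C_1,\dots,\mathcal C_{\hat d}$ be the connected components.
\item[(D3)] Put $(i,k)$ in $\hat A$ if $\mathcal C_k$ meets every set $S$ of anchors with $S\to i$.
\end{enumerate}
The monotone rule in (D1) is an order-theoretic counterpart of finding anchor words as extreme points \citep{Arora2012}.

\begin{lemma}[Structural Identifiability via Discordance]\label{lem:decode}
Assume Condition~\ref{con:reg} and either Condition M or Condition G.
Let $0<\gamma\le\gamma_0$ and $\omega\le\gamma/(8s)$.
Suppose $|\hat D(i\mid S)-D(i\mid S)|\le\gamma/4$ for all $(i,S)$, and define $S\to i$ by $\hat D(i\mid S)\le\gamma/2$.
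Then (D1)--(D3) return $\hat d=d$ and $\hat A=A_0$, up to relabeling.
\end{lemma}

\citet{Kim2026} motivate their unique child condition by showing that it holds under random parent assignment when $p\gg d\log d$.
When parent sets have bounded size, the same regime supplies the counts in Condition G.

\begin{proposition}[Redundancy under Random Parent Assignment]\label{prop:random}
Draw the parent sets independently.
Let each have a random size in $[s]$, equal to one with probability $\beta>0$, and be uniform given its size.
Let $d\ge\max\{s+2,31/\beta\}$ and $m=\lceil\beta p/(2d)\rceil$.
With probability at least $1-2d^s\exp\{-\beta p/(8d)\}$, every factor has at least $m$ unique children and every larger parent set occurs fewer than $m$ times.
\end{proposition}

On this event, Condition G holds provided that each unique child measures its parent.

\section{Statistical Recovery via Conditional Dependence}\label{sec:stats}

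We now estimate all $p$ signals without knowing the structure.
Neither Condition M nor Condition G is used here.
If $V$ is a bounded function of the variables other than $X_i$, then conditional independence gives
\begin{equation}\label{eq:pyth}
\|X_i-V\|^2=\|X_i-F_i\|^2+\|F_i-V\|^2.
\end{equation}
Thus observable prediction error ranks the candidates $V$ by their distance from the signal.
This identity underlies image analysis \citep{Guttman1953} and self-supervised denoising \citep{Batson2019}.
The difficulty is to find a good predictor when the relevant variables and their links are unknown.

\subsection{Greedy Signal Estimation}

Let $\G=\{0,1/q,\dots,1\}$, and let $\rd{x}$ be a nearest point of $\G$ to $x\in\R$.
The \emph{table regression} of $X_j$ on some $\G$-valued predictors is the $\G$-valued function of them with the least empirical squared error.
It assigns to each cell the rounded sample mean of $X_j$, and zero to empty cells.
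Ties are always broken in a fixed order.

\begin{description}
\item[Stage 1.] For a target $j$ and a held-out index $i$, possibly equal to $j$, set $U_0=0$. For $t=1,\dots,T$, compute the table regression of $X_j$ on $(U_{t-1},\rd{X_l})$ for every $l\notin\{i,j,l_1,\dots,l_{t-1}\}$. Let $U_t$ be the one with the least empirical error, and $l_t$ its index. Put $U^{j,i}=U_T$.
\item[Stage 2.] For each $i$, let $\hat F_i$ be the table regression of $X_i$ on $(U^{j_1,i},\dots,U^{j_{rs},i})$ with the least empirical error over $(j_1,\dots,j_{rs})\in[p]^{rs}$.
\end{description}

For a desired accuracy $\delta\in(0,1/2)$, we set
\begin{equation}\label{eq:tuning}
\begin{gathered}
\epsilon=\frac{\delta}{3K\sqrt{rs}},\qquad
N_1=\Big\lceil\frac{8\sqrt{3r}\,L|I|}{\epsilon}\Big\rceil^r,\qquad
R=\begin{cases}K,&r=1,\\ \sqrt{3rN_1},&r\ge2,\end{cases}\\
T=\lceil R^2/\epsilon^2\rceil,\qquad q=\lceil8R^2/\epsilon^4\rceil.
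\end{gathered}
\end{equation}

Stage 1 is a form of boosting with branching programs \citep{Mansour2002}.
\citet{Kalai2004} used that technique, with a covariance inequality for monotone functions, to learn single-index regressions on observed covariates.
Here the index is latent.
The following lemma shows that, for enough targets, an unused variable reveals part of the remaining error, whatever the dependence among the factors.

\begin{lemma}[Persistence of Conditional Dependence]\label{lem:weak}
Assume Conditions~\ref{con:reg} and~\ref{con:red}, with $\sqrt{rs\omega}\le\epsilon/(20K^2)$.
Suppose $m\ge T+2$ if $r=1$, and $m\ge48(T+1)N_1/\epsilon^2$ if $r\ge2$.
Then, for each factor, one of its $m$ measuring sets consists of indices $j$ with the following property.
For every finite-valued random variable $U$ with $\sigma^2\coloneqq\E\Var(F_j\mid U)\ge\epsilon^2$, and every set $\mathcal E$ of at most $T+1$ indices, some $l\notin\mathcal E$ satisfies
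\begin{equation}\label{eq:weak}
|\E\Cov(F_j,F_l\mid U)|\ge\frac{\sigma^2}{2R}.
\end{equation}
\end{lemma}

\subsection{Error Bounds}

Stage 1 is accurate for the indices in Lemma~\ref{lem:weak}, although it may fail for others.
Stage 2 does not need to know which indices these are, because of \eqref{eq:pyth}.
In the next theorem, norms are taken over a new observation with the training sample held fixed.

\begin{theorem}[Uniform Signal Recovery]\label{thm:signal}
Assume Conditions~\ref{con:reg} and~\ref{con:red}, and let $\delta,\alpha\in(0,1/2)$.
There is a constant $C$ such that, if $\omega\le\delta^2/C$ and we have $n\ge C\delta^{-C}\log(p/\alpha)$ independent observations, then
\[
\Prob\Big(\max_{i\in[p]}\|\hat F_i-F_i\|\le\delta\Big)\ge1-\alpha
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] The estimator is given by Stages 1 and 2, and $m\ge C\delta^{-2}$ if $r=1$, or $m\ge C\delta^{-2r-4}$ if $r\ge2$. It takes $O(p^{rs+1}n^4)$ operations.
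\item[(b)] The estimator is the exhaustive search of Appendix~\ref{app:signal}, and $m\ge C\delta^{-2}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\section{The Signal Discordance Algorithm}\label{sec:alg}

Algorithm~\ref{alg:sd} combines the two preceding sections.
Write the integrand in \eqref{eq:DM} or \eqref{eq:DG} as $c_{i,S}(F-F')$.

\begin{algorithm}[ht]
\caption{Signal Discordance Algorithm}\label{alg:sd}
\KwIn{$2n$ observations, the choice of Condition M or G, and $s,r,m,L,\lambda,|I|,\gamma$}
\KwOut{Number of factors $\hat d$ and support $\hat A$}
Fit $\hat F=(\hat F_1,\dots,\hat F_p)$ on the first $n$ observations, with $\delta=\gamma/(16(s+1))$\;
Evaluate $\hat F$ on the other $n$ observations, obtaining $y_1,\dots,y_n\in[0,1]^p$\;
For each $(i,S)$, compute $\hat D(i\mid S)=\max_\tau n^{-1}\sum_{a=1}^nc_{i,S}(y_a-y_{\tau(a)})$ over permutations $\tau$ of $[n]$\;
Declare $S\to i$ if $\hat D(i\mid S)\le\gamma/2$, and apply (D1)--(D3)\;
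\end{algorithm}

Each maximization in Step 3 is an assignment problem, which takes $O(n^3)$ operations.

\begin{theorem}[High-Dimensional Structure Recovery]\label{thm:main}
Assume Conditions~\ref{con:reg} and~\ref{con:red}, and either Condition M or Condition G.
Let $0<\gamma\le\min\{\gamma_0,1/2\}$ and $\alpha\in(0,1/2)$.
There is a constant $C$, depending only on $s,r,L,\lambda,|I|$, such that if
\[
\omega\le\gamma^2/C,\qquad n\ge C\gamma^{-C}\log(p/\alpha),\qquad
m\ge\begin{cases}C\gamma^{-2},&r=1,\\ C\gamma^{-2r-4},&r\ge2,\end{cases}
\]
then Algorithm~\ref{alg:sd} returns $d$ and $A_0$, up to relabeling, with probability at least $1-\alpha$.
It takes $O(p^{rs+1}n^4)$ operations.

If Step 1 uses exhaustive search, the same recovery guarantee holds for every $r$ with $m\ge C\gamma^{-2}\log(1/\gamma)$, without the bound on operations.
\end{theorem}

In particular, the structure is identifiable within each class described by the theorem.
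Two models in the same class with the same law of $X$ must have the same structure, since one estimator finds each with probability above one half.
For fixed constants and margin, recovery is consistent whenever $\log p=o(n)$.
A bounded number of children per factor suffices, so $d$ may be proportional to $p$.

\begin{remark}
For unbounded factors, $I$ must grow as $\gamma$ decreases, and $K$ may grow with it.
When $r=1$, \eqref{eq:tuning} and Lemma~\ref{lem:weak} show that it suffices to have $m\ge C_sK^4\gamma^{-2}$ and $\omega\le\gamma^2/(C_sK^6)$, where $C_s$ depends only on $s$.
In Example~\ref{ex:gauss}, take logistic links with bounded intercepts and with nonzero loadings in a fixed compact subset of $(0,\infty)$.
Then $K=e^{O(|I|)}$, and a centered interval with $|I|=O(\sqrt{\log(1/\eta)})$ is long enough.
Hence $\eta^{-2-o(1)}$ unique children per factor suffice as $\eta\to0$.
\end{remark}

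\section{Lower Bounds}\label{sec:lower}

Theorem~\ref{thm:main} asks for more children than linear theory does, and it uses more than pairwise information.
Both features are unavoidable.

\begin{theorem}[Necessity of Redundancy]\label{thm:lower}
For all integers $N\ge3$ and $m\ge1$, there are two models for $p=2m$ binary variables, one with $d=1$ and one with $d=2$, with the following properties.
Both satisfy Conditions~\ref{con:reg}, \ref{con:red}, M and G, with
\[
s=r=1,\quad I=[-1,1],\quad\omega=0,\quad\lambda=1/16,\quad L=9/16,
\]
and both have $\gamma_0\ge1/(50N)$ for either discordance.
Moreover:
\begin{enumerate}
\item[(a)] Every set of fewer than $N$ variables has the same joint law under the two models.
\item[(b)] The two laws of $X$ are within $2\exp\{-N^2/(4m)\}$ in total variation.
\end{enumerate}
Any estimator of $d$ that is correct with probability at least $3/4$ under both models needs $n\ge\frac14\exp\{N^2/(4m)\}$ observations.
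\end{theorem}

Let $\gamma\le1/150$ and take $N=\lfloor1/(50\gamma)\rfloor$.
The sample size must then be at least $\exp\{c/(m\gamma^2)\}/4$, for an absolute constant $c>0$.
A sample size polynomial in $1/\gamma$ therefore forces
\[
m\gtrsim\frac{\gamma^{-2}}{\log(1/\gamma)}.
\]
Theorem~\ref{thm:main} attains such a sample size with $m\asymp\gamma^{-2}$ for $r=1$, and by exhaustive search with $m\asymp\gamma^{-2}\log(1/\gamma)$ for every $r$.
If $2m<N$, part (a) shows that $d$ is not identifiable at all.

Part (a) also shows that the bivariate marginals agree for every $m$.
Hence no pairwise dependence measure, and no processing of the population matrix of such measures, can tell the two models apart.
This does not conflict with the consistency theorem of \citet{Kim2026}, in which a correct threshold is supplied.

The two-factor model has linear links and factor correlation $1-\Theta(N^{-2})$.
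The one-factor model traces an increasing curve that oscillates across the support of those two factors.
The argument is a form of moment matching, as used for binomial mixtures by \citet{Tian2017}.
\citet{Cui2026} give a related qualitative result, in which a sufficiently weak factor is absorbed by the latent distribution under a known link.

\section{Discussion}\label{sec:disc}

Under the conditions above, strong dependence among nonlinear factors can be offset by measuring each factor more often.
Thresholdability cannot exploit this, since it is determined by the least favorable pairs of variables.
For polynomial sample size, the required number of measurements is of order $\gamma^{-2}$ up to logarithmic factors.

The results have several limitations.
Our conditions do not contain those of \citet{Kim2026}, whose method can succeed with very few children.
We recover the parents of the conditional means, and the algorithm takes the model constants as inputs.
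The exponent of $1/\gamma$ in the sample size is large and has not been optimized, and we report no experiments.
The lower bound is a worst-case statement whose factors are not Gaussian.
We have not settled whether the operation count of Theorem~\ref{thm:main} can be attained with $m$ near $\gamma^{-2}$ when $r\ge2$.
Nor have we located the threshold for identifiability with unlimited data, which lies between the orders $\gamma^{-1}$ and $\gamma^{-2}$ when $r=1$.

\appendix
\section{Proofs}

A link depends only on its parents.
An inequality assumed on $Q$ therefore applies whenever the parents of the links involved lie in $I$.
We use this without further comment.

\subsection{Proof of Lemma~\ref{lem:pos}}

There are finitely many separated pairs, so fix one, $(i,S)$.
It suffices to find $z,z'\in Q_0$ at which the integrand in Definition~\ref{def:disc} is positive.
By continuity it is then positive near $(z,z')$, and the independent coupling gives $D(i\mid S)>0$.

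Under Condition M, let $k$ be a parent of $i$ with no unique child in $S$.
Start from $z'=z\in Q_0$.
Suppose first that $i$ is pure.
Every $j\in S$ has a parent other than $k$, so raising all coordinates of $z'$ other than $k$ gives $f_j(z')>f_j(z)$ for all $j\in S$.
Now lower $z'_k$ by so little that these inequalities persist.
This gives $f_i(z')<f_i(z)$.
Suppose instead that all members of $S$ are pure.
First lower $z'_k$, so that $f_i(z')<f_i(z)$.
Then raise the other coordinates by so little that this persists, which gives $f_j(z')>f_j(z)$ for all $j\in S$.

Under Condition G, take $k\in\pa(i)\setminus\pa(S)$.
Choose $z,z'\in Q_0$ that differ only in coordinate $k$ and have $f_i(z)\ne f_i(z')$.
Then $f_S(z)=f_S(z')$, and the integrand is positive. \qed

\subsection{Proof of Example~\ref{ex:gauss}}

Fix a separated pair $(i,S)$ and a parent $k$ of $i$ with no unique child in $S$.
Let $B=\pa(S\cup\{i\})$, so that $|B|\le s^2+s$, and let $\rho=a/(2sb)$.
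Define $v\in\R^B$ as follows.
If $i$ is pure, put $v_k=\rho$ and $v_l=-1$ for $l\ne k$.
Otherwise put $v_k=1$ and $v_l=-\rho$ for $l\ne k$.
In both cases $\|v\|_\infty=1$, and on $[-2,2]^B$,
\[
v\cdot\nabla f_i\ge a\rho,\qquad v\cdot\nabla f_j\le-a\rho\quad(j\in S).
\]

Let $\sigma=(v^\top\Phi_{BB}^{-1}v)^{-1/2}\ge\eta/\sqrt{|B|}$ and $\xi=\sigma v^\top\Phi_{BB}^{-1}Z_B$.
Then $\xi$ is standard normal and independent of $Y=Z_B-\sigma\xi v$.
Since the factors have unit variance, $\sigma\le1$ and $\Var(Y_l)\le1$.
The reflection $Z'_B=Y-\sigma\xi v$ has the law of $Z_B$.
On the event $\{\|Y\|_\infty\le1,\ 0\le\xi\le1\}$, both vectors lie in $[-2,2]^B$, and the integrand in \eqref{eq:DM} is at least $2a\rho\sigma\xi$.
For a centered Gaussian vector, $\Prob(\|Y\|_\infty\le1)\ge\prod_l\Prob(|Y_l|\le1)$ \citep{Sidak1967}.
Hence
\[
D(i\mid S)\ge2a\rho\,\frac{\eta}{\sqrt{|B|}}\,(0.68)^{|B|}\,\E[\xi\,1\{0\le\xi\le1\}]\ge c\eta.
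\]
\qed

\subsection{Proof of Lemma~\ref{lem:decode}}

Let $(i,S)$ be covered.
Under Condition M, if $F'_j>F_j$ for all $j\in S$, then $Z'_k>Z_k$ for all $k\in\pa(i)$, so $F_i'\ge F_i$.
Thus $D(i\mid S)=0$.
Under Condition G, we have $|F_i-F'_i|\le K\max_{j\in S}|F_j-F'_j|$ unless a parent of $i$ leaves $I$ in one of the two copies.
Thus $D(i\mid S)\le2s\omega\le\gamma/4$.
It follows that $S\to i$ holds for every covered pair.
It fails for every separated pair, since there $\hat D(i\mid S)\ge3\gamma/4$.

We next show that every anchor is pure and that every reference child is an anchor.

Under Condition M, let $i$ be a unique child of $k$, and let $S\to i$.
The pair is not separated, so $S$ contains a unique child $j$ of $k$, and $\{j\}\to i$.
Hence $i$ is an anchor.
If $i$ is not pure, let $S$ consist of one unique child of each of its parents.
Then $S\to i$, while $(i,\{j\})$ is separated for every $j\in S$.
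Hence $i$ is not an anchor.

Under Condition G, the relations $\{j\}\to i$ and $\{i\}\to j$ together imply $\pa(i)=\pa(j)$.
The parent set of an anchor thus occurs at least $m$ times, so it is a singleton.
Conversely, each factor has at least $m$ reference children, and they all explain themselves and one another.
They are therefore anchors.

In either setting, each anchor is joined to the other anchors that are reference children of its parent, and to no anchor with a different parent.
So there is exactly one component $\mathcal C_k$ for each factor $k$.
If $S$ is a set of anchors with $S\to i$, then $(i,S)$ is not separated, so $S$ meets $\mathcal C_k$ for every $k\in\pa(i)$.
Choosing one reference child for each parent of $i$ gives such a set that meets no other component.
Hence (D3) returns $A_0$. \qed

\subsection{Proof of Proposition~\ref{prop:random}}

The number of unique children of a factor is binomial with mean $\beta p/d$.
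By the Chernoff bound, it is less than half its mean with probability at most $e^{-\beta p/(8d)}$.
Otherwise, being an integer, it is at least $m$.

Fix a set of between $2$ and $s\le d-2$ factors.
Its number of occurrences is binomial with mean
\[
\mu\le\frac{2p}{d(d-1)}\le\frac{4m}{\beta(d-1)}\le\frac{m}{e^2}.
\]
It is at least $m$ with probability at most $(e\mu/m)^m\le e^{-m}\le e^{-\beta p/(2d)}$.
A union bound over the $d$ factors and the at most $d^s$ larger sets completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:weak}}

Write $\langle Y_1,Y_2\rangle_U=\E\Cov(Y_1,Y_2\mid U)$.
This is a positive semidefinite form, and its seminorm satisfies $\|Y\|_U\le\|Y\|$.
Let $\bar Z$ be the coordinatewise projection of $Z$ onto $Q$, and put $\bar F_j=f_j(\bar Z)$.
Then
\begin{equation}\label{eq:clip}
\|F_j-\bar F_j\|\le\sqrt{s\omega}\le\frac{\epsilon}{20K^2\sqrt r}.
\end{equation}

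\paragraph{The case $r=1$.}
Let $j$ be any of the $m$ measuring children of a factor.
Since $m\ge T+2$, one of these children, $l$, lies outside $\mathcal E$.
On $I$, both links are continuous and injective, hence monotone.
Their increments between any two points satisfy $|\Delta f_j|\le K|\Delta f_l|$ and $|\Delta f_l|\le K|\Delta f_j|$.
So, for one fixed sign, $\pm K\Delta f_j\Delta f_l\ge(\Delta f_j)^2$.
A covariance is half the expected product of the increments between two independent copies.
Applying this conditionally on $U$ gives
\[
K|\langle\bar F_j,\bar F_l\rangle_U|\ge\|\bar F_j\|_U^2,\qquad\|\bar F_l\|_U\le K\|\bar F_j\|_U.
\]
By \eqref{eq:clip} and $\sigma\ge\epsilon$, we have $0.95\sigma\le\|\bar F_j\|_U\le1.05\sigma$. Also,
\[
|\langle F_j,F_l\rangle_U-\langle\bar F_j,\bar F_l\rangle_U|
\le\sigma\|F_l-\bar F_l\|+\|F_j-\bar F_j\|\,\|\bar F_l\|_U\le\frac{2.05\,\sigma^2}{20K}.
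\]
Hence $K|\langle F_j,F_l\rangle_U|\ge(0.9025-0.1025)\sigma^2\ge\sigma^2/2$, which is \eqref{eq:weak}.

\paragraph{The case $r\ge2$.}
We use a leverage-score argument.
Let $J$ be the union of the $m$ measuring sets of a factor, and let $B=\pa(J)$.
Then $|J|\le rm$ and $|B|\le r$.
Partition $I^B$ into at most $N_1$ cubes of side at most $\epsilon/(8\sqrt{3r}L)$.
Let $\Pi$ be the $L^2$ projection onto the span of the indicators that $\bar Z_B$ lies in these cubes.
The Lipschitz bound and \eqref{eq:clip} give
\[
\|F_j-\Pi F_j\|\le\frac{\epsilon}{4\sqrt{3r}}\qquad(j\in J).
\]

Form the matrix whose $j$th row holds the coordinates of $\Pi F_j$ in an orthonormal basis of this span.
Let $H$ be the $|J|\times|J|$ orthogonal projection onto its column space.
Then
\[
\Pi F_j=\sum_lH_{jl}\Pi F_l,\qquad\sum_lH_{jl}^2=H_{jj},\qquad\sum_jH_{jj}\le N_1.
\]
Put $e_j=F_j-\sum_lH_{jl}F_l$.
The vector $(e_j)$ is the image of $(F_j-\Pi F_j)$ under the projection $\mathrm{Id}-H$, so
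\[
\sum_{j\in J}\|e_j\|^2\le\sum_{j\in J}\|F_j-\Pi F_j\|^2\le\frac{m\epsilon^2}{48}.
\]
The measuring sets are disjoint.
So at most $m/3$ of them contain an index with $\|e_j\|>\epsilon/4$, and at most $m/3$ contain an index with $H_{jj}>3N_1/m$.
Choose a set that contains neither kind, and let $j$ belong to it.
By the Cauchy--Schwarz inequality,
\[
\sum_{l\in J}|H_{jl}|\le\sqrt{3rN_1}=R,\qquad
\sum_{l\in J\cap\mathcal E}|H_{jl}|\le\sqrt{\frac{3(T+1)N_1}{m}}\le\frac\epsilon4.
\]
Thus $Y=\sum_{l\in J\setminus\mathcal E}H_{jl}F_l$ satisfies $\|F_j-Y\|\le\epsilon/2$, and
\[
\langle F_j,Y\rangle_U\ge\sigma^2-\sigma\epsilon/2\ge\sigma^2/2.
\]
The coefficients of $Y$ have absolute sum at most $R$, so some $l\in J\setminus\mathcal E$ satisfies \eqref{eq:weak}. \qed

\subsection{Proof of Theorem~\ref{thm:signal}}\label{app:signal}

\paragraph{Part (a): uniform deviations.}
By \eqref{eq:tuning}, $T=O(\delta^{-2})$ if $r=1$, and $(T+1)N_1/\epsilon^2=O(\delta^{-2r-4})$ if $r\ge2$.
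So Lemma~\ref{lem:weak} applies when $C$ is large.
Also $p\ge m\ge T+2$, so Stage 1 never runs out of candidates.

Call a function of $X$ a \emph{chain} if it is obtained from zero by $T$ updates $U\mapsto h(U,\rd{X_l})$, with arbitrary indices $l$ and tables $h:\G^2\to\G$.
Shorter chains are included by using tables that return their first argument.
Let $\mathcal H$ consist of all $\G$-valued functions of $rs$ chains.
This class does not depend on the data, contains all chains, and satisfies
\[
\log|\mathcal H|\le rsT\{\log p+(q+1)^2\log(q+1)\}+(q+1)^{rs}\log(q+1).
\]
By Hoeffding's inequality, with probability at least $1-2p|\mathcal H|e^{-2n/q^2}\ge1-\alpha$, the empirical mean of $(X_j-V)^2$ is within $1/q$ of its expectation for all $j\in[p]$ and $V\in\mathcal H$.
We work on this event.
No candidate in either stage uses its own target variable.
By \eqref{eq:pyth}, whenever a step with target $j$ selects $\hat V$ over a competitor $V$,
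\begin{equation}\label{eq:erm}
\|F_j-\hat V\|^2\le\|F_j-V\|^2+2/q.
\end{equation}

\paragraph{Part (a): Stage 1.}
Let $j$ have the property in Lemma~\ref{lem:weak}, and let $i$ be arbitrary.
Put $v_t=\|F_j-U_t\|^2$.
At step $t$, write $U=U_{t-1}$ and $\sigma^2=\|F_j\|_U^2\le v_{t-1}$.
For an available index $l$, let $\kappa=\langle F_j,F_l\rangle_U$, so that $|\kappa|\le1/4$.
The variable $U$ does not use $X_l$, so $\E[X_l\mid Z,U]=F_l$ and $\langle F_j,X_l\rangle_U=\kappa$.
Define
\[
V^*=\E[F_j\mid U]+4\kappa\,(X_l-\E[X_l\mid U]).
\]
Since $\|X_l\|_U^2\le1/4$, we have $\|F_j-V^*\|^2\le\sigma^2-8\kappa^2+4\kappa^2$.

Clipping $V^*$ to $[0,1]$ does not increase this error.
The clipped predictor is a function of $(U,X_l)$ that is $1$-Lipschitz in $X_l$.
Rounding that input and then the output changes it by at most $1/q$, and changes its squared error by at most $2/q$.
The result is a table in $(U,\rd{X_l})$.
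Hence \eqref{eq:erm} gives
\[
v_t\le\sigma^2-4\kappa^2+\frac4q\le\sigma^2-4\kappa^2+\frac{\epsilon^4}{2R^2}.
\]
If $\sigma<\epsilon$, this yields $v_t\le2\epsilon^2$.
Otherwise, apply Lemma~\ref{lem:weak} with $\mathcal E=\{i,j,l_1,\dots,l_{t-1}\}$ to choose $l$ with $4\kappa^2\ge\sigma^4/R^2$.
Then $v_t\le\sigma^2-\sigma^4/(2R^2)$, and therefore
\[
\frac1{v_t}\ge\frac1{\sigma^2}+\frac1{2R^2}\ge\frac1{v_{t-1}}+\frac1{2R^2}.
\]
By induction, $v_t\le\max\{2\epsilon^2,2R^2/t\}$. In particular,
\begin{equation}\label{eq:stage1}
\|F_j-U^{j,i}\|^2\le2\epsilon^2.
\end{equation}

\paragraph{Part (a): Stage 2.}
Fix $i$, and let $M$ be the union of the sets that Lemma~\ref{lem:weak} provides for its parents.
Then $|M|\le rs$, $|\pa(M)|\le rs$ and $\pa(i)\subseteq\pa(M)$. On $Q$,
\[
|f_i(z)-f_i(z')|\le K\|f_M(z)-f_M(z')\|_\infty.
\]
So $f_i=h\circ f_M$ on $Q$, where $h(y)=\min\{1,\inf_{z\in Q}[f_i(z)+K\|y-f_M(z)\|_\infty]\}$.
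This function is $K$-Lipschitz for the maximum norm and takes values in $[0,1]$.
The competitor $V=\rd{h((U^{j,i})_{j\in M})}$ is available in Stage 2, and \eqref{eq:stage1} gives
\[
\|F_i-V\|\le\sqrt{rs\omega}+K\sqrt{2rs}\,\epsilon+\frac1{2q}.
\]
By \eqref{eq:erm} and $\sqrt{2/q}\le\epsilon/2$,
\[
\|F_i-\hat F_i\|\le\frac\epsilon{20}+K\sqrt{2rs}\,\epsilon+\frac\epsilon{16}+\frac\epsilon2\le3K\sqrt{rs}\,\epsilon=\delta.
\]

\paragraph{Part (a): operations.}
A table regression takes $O(n^2)$ operations, since only occupied cells are stored.
The run $(j,i)$ of Stage 1 equals the run $(j,j)$ unless the latter selects $i$.
So only $p(T+1)$ runs are needed, each with at most $pT$ regressions.
Stage 2 uses $p^{rs+1}$ regressions.
As $T\le n$, the total is $O(p^{rs+1}n^4)$.

\paragraph{Part (b).}
Let $q=m_0=\lceil C_0\delta^{-2}\log(1/\delta)\rceil$ for a large constant $C_0$, and let $N_0=\lceil L|I|m_0\rceil^{rs}$.
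Take $C$ large enough that $m>m_0$.
A \emph{rule} for $i$ consists of a set $J\subseteq[p]\setminus\{i\}$ of size at most $rsm_0$ and a list of at most $N_0$ codewords in $\G^J$, each with a label in $\G$.
It outputs the label of the codeword nearest to $X_J$ in Euclidean distance.
The exhaustive estimator is the rule with the least empirical squared error for $X_i$.

The logarithm of the number of rules is at most a fixed power of $1/\delta$ times $\log p$.
So, with probability at least $1-\alpha$, all empirical errors are within $\delta^2/4$ of their expectations.
By \eqref{eq:pyth}, it suffices to exhibit one rule $V$ with $\|F_i-V\|^2\le\delta^2/2$.

For each parent of $i$, take $m_0$ of its measuring sets that do not contain $i$.
Let $J$ be the union of all these sets, and let $B=\pa(J)$, so that $|B|\le rs$.
Take a $1/(Lm_0)$-net of $I^B$ in the maximum norm with at most $N_0$ points.
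To each net point $z'$, assign the codeword $w(z')=(\rd{f_j(z')})_{j\in J}$ and the label $\rd{f_i(z')}$.

Condition on $Z$, with $Z_B=z\in I^B$, and let $w^*$ be the codeword of a nearest net point.
Then $\|w^*-f_J(z)\|_2\le2\sqrt{rs/m_0}\le1$.
Let $w$ be a codeword with $\|w-w^*\|_2=t\ge4$.
If $w$ is at least as close to $X_J$ as $w^*$ is, then
\[
(X_J-f_J(z))\cdot(w-w^*)\ge t^2/2-t\ge t^2/4.
\]
By Hoeffding's inequality, this has conditional probability at most $e^{-t^2/8}$.
Put $t_0^2=8\log(16N_0/\delta^2)$, so that $t_0\ge4$.
With conditional probability at least $1-\delta^2/16$, the selected net point $\hat z$ satisfies $\|w(\hat z)-w^*\|_2\le t_0$.
In that case, disjointness of the measuring sets gives, for each $k\in\pa(i)$,
\[
\lambda\sqrt{m_0}\,|\hat z_k-z_k|\le\|f_J(\hat z)-f_J(z)\|_2\le t_0+2.
\]
The output is then within $K(t_0+2)/\sqrt{m_0}+1/m_0$ of $f_i(z)$.
This is at most $\delta/4$ for large $C_0$, because $t_0^2=O(\log C_0+\log(1/\delta))$.
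Hence $\|F_i-V\|^2\le\delta^2/8+rs\omega\le\delta^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $(i,S)$.
For a law $\mu$ on $[0,1]^{S\cup\{i\}}$, let $\mathcal D(\mu)$ be the supremum of $\E\,c_{i,S}(Y-Y')$ over self-couplings of $\mu$.
Both versions of $c_{i,S}$ are $1$-Lipschitz for the $\ell_1$ norm.
Given a self-coupling of $\mu$, move each copy by an optimal transport kernel from $\mu$ to another law $\nu$.
This produces a self-coupling of $\nu$, and shows that
\begin{equation}\label{eq:stab}
|\mathcal D(\mu)-\mathcal D(\nu)|\le2W_1(\mu,\nu),
\end{equation}
where $W_1$ is the Wasserstein distance for the $\ell_1$ norm.

By Theorem~\ref{thm:signal}, we have $\max_j\|\hat F_j-F_j\|\le\delta$ with probability at least $1-\alpha/2$.
Condition on a first sample for which this holds.
On the coordinates $S\cup\{i\}$, let $\mu$ be the law of $F$, let $\nu$ be the law of $\hat F$, and let $\nu_n$ be the empirical law of $y_1,\dots,y_n$.
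Then $D(i\mid S)=\mathcal D(\mu)$ and $W_1(\mu,\nu)\le(s+1)\delta$.
Doubly stochastic matrices are convex combinations of permutation matrices, so $\hat D(i\mid S)=\mathcal D(\nu_n)$.

The law $\nu$ has at most $(q+1)^{s+1}$ atoms, and $q$ is polynomial in $1/\delta$ for both estimators.
Apply Hoeffding's inequality to every set of atoms, for each of the at most $p^{s+1}$ pairs $(i,S)$.
All the total variation distances between $\nu_n$ and $\nu$ are then at most $\delta$, except with probability at most
\[
p^{s+1}\,2^{(q+1)^{s+1}}e^{-2n\delta^2}\le\alpha/2.
\]
Outside this event, $W_1(\nu,\nu_n)\le(s+1)\delta$, and \eqref{eq:stab} gives
\[
|\hat D(i\mid S)-D(i\mid S)|\le4(s+1)\delta=\gamma/4
\]
for all pairs.
Since $\omega\le\gamma^2/C\le\gamma/(8s)$, Lemma~\ref{lem:decode} gives exact recovery.
Steps 2--4 take $O(p^{s+1}n^3)$ operations for the greedy estimator, so the operation count follows from Theorem~\ref{thm:signal}(a). \qed

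\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.}
Let $W$ and $\Theta$ be independent and uniform on $\R/2\pi\mathbb Z$, and define
\[
\zeta_\pm(w,\theta)=\frac12-\frac14\cos\Big(w\pm\frac{\sin\theta}{2N}\Big).
\]
In both models, the variables are conditionally independent and Bernoulli.
The first $m$ have success probability $\zeta_+$, and the last $m$ have success probability $\zeta_-$.
The two-factor model evaluates these functions at $(W,\Theta)$, and the one-factor model at $(W,NW)$.

For the two-factor model, write $u=\sin\Theta/(2N)$ and take $Z_1=-\cos(W+u)$ and $Z_2=-\cos(W-u)$.
The links on $I$ are $1/2+z_k/4$.
The factor correlation is $\E\cos2u=1-2\E\sin^2u$, which differs from one by a quantity of order $N^{-2}$.

For the one-factor model, take $Z=-\cos W$.
The function $w\mapsto\zeta_\pm(w,Nw)$ is even and $2\pi$-periodic, so it is a continuous function $f_\pm$ of $z=-\cos w$.
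For $0<w<\pi$,
\[
f_\pm'(z)=\frac14\cdot\frac{\sin\big(w\pm\sin(Nw)/(2N)\big)}{\sin w}\cdot\Big(1\pm\frac12\cos Nw\Big).
\]
Since $|\sin Nw|\le N\sin w$, each of the last two factors lies in $[1/2,3/2]$.
Thus $1/16\le f'_\pm\le9/16$.
Extend all links continuously by constants outside $I$.
Conditions~\ref{con:reg}, \ref{con:red}, M and G now hold in both models, with $K=9$.

\paragraph{Margins.}
The one-factor model has no separated pairs.
In the two-factor model, a separated pair is $(i,\{j\})$ with different parents.
By symmetry, let $\pa(i)=\{1\}$ and $\pa(j)=\{2\}$.
We use $\E|\sin W|=2/\pi$, $\E|u|=1/(\pi N)$, and $|\sin x|\ge0.98|x|$ for $|x|\le1/3$.

The measure-preserving map $(W,\Theta)\mapsto(W,-\Theta)$ exchanges $Z_1$ and $Z_2$.
So the discordance \eqref{eq:DM} is at least
\[
\frac14\E(Z_1-Z_2)_+=\frac14\E|\sin W\sin u|\ge\frac{0.98}{2\pi^2N}\ge\frac1{50N}.
\]
The measure-preserving map $(W,\Theta)\mapsto(W-2u,-\Theta)$ fixes $Z_2$ and sends $Z_1$ to $-\cos(W-3u)$.
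So the discordance \eqref{eq:DG} is at least
\[
\frac1{36}\E\,|2\sin(W-u)\sin2u|\ge\frac{0.98\cdot2}{9\pi^2N}\ge\frac1{50N}.
\]

\paragraph{Part (a).}
Let $\ell(x\mid w,\theta)$ be the product Bernoulli likelihood of $x\in\{0,1\}^{2m}$.
It is a trigonometric polynomial in $w$:
\[
\ell(x\mid w,\theta)=\sum_{|k|\le2m}b_k(x,\theta)e^{\im kw}.
\]
Let $P_1$ and $P_2$ be the laws of $X$ under the one-factor and two-factor models. Then
\[
P_2(x)=\E\,b_0(x,\Theta),\qquad P_1(x)=\sum_{|k|\le2m}\E\big[b_k(x,NW)e^{\im kW}\big].
\]
Shifting $W$ by $2\pi/N$ shows that the $k$th term vanishes unless $N$ divides $k$.
The term with $k=0$ equals $P_2(x)$, because $NW$ is uniform.
For a set of fewer than $N$ variables, the corresponding expansion has degree less than $N$.
Only $k=0$ then contributes, which proves (a).

\paragraph{Part (b).}
Let $w,\theta,y$ be real with $|y|\le1$, and write $\zeta=\zeta_\pm(w+\im y,\theta)=a+\im b$. Then
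\[
a(1-a)\ge\frac14-\frac{\cosh^21}{16}\ge\frac1{10},\qquad b^2\le\frac{\sinh^2y}{16}\le\frac{y^2}{10}.
\]
Hence $|\zeta|+|1-\zeta|\le1+b^2/\{2a(1-a)\}\le1+y^2/2$.
Multiplying over the $2m$ variables gives $\sum_x|\ell(x\mid w+\im y,\theta)|\le e^{my^2}$.
The finite Fourier expansion also gives
\[
b_k(x,\theta)=\frac{e^{ky}}{2\pi}\int_0^{2\pi}\ell(x\mid w+\im y,\theta)e^{-\im kw}\,dw.
\]
Taking $y=-k/(2m)$, we obtain $\sum_x|b_k(x,\theta)|\le e^{-k^2/(4m)}$ for all $\theta$ and all $|k|\le2m$.
With $\rho=e^{-N^2/(4m)}$, the total variation distance is therefore
\[
\frac12\sum_x|P_1(x)-P_2(x)|\le\min\Big\{1,\sum_{l\ge1}\rho^{l^2}\Big\}\le\min\Big\{1,\frac\rho{1-\rho}\Big\}\le2\rho.
\]
This proves (b).

The laws of $n$ independent observations are within $2n\rho$ in total variation.
An estimator that is correct with probability at least $3/4$ under both models forces this distance to be at least $1/2$.
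Hence $n\ge1/(4\rho)$. \qed

\end{document}
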